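# Sobolev Approximation by Narrow Transformers: The Optimal Trade-off Between Depth and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide and how deep a softmax transformer must be to approximate all sequence-to-sequence maps, together with their derivatives, to arbitrary accuracy. The token dimension is fixed and the hidden size of the feedforward sublayers is unrestricted. We first show that uniform approximation of every continuous map is possible with one head, at a width and depth independent of the sequence length $n$, the target and the accuracy. We then prove that controlling derivatives up to order $r$, at any embedding width $m$ above a constant, requires depth exactly of order $1+n^r/m^{r+1}$. At constant depth, the optimal width is therefore $\Theta(n^{r/(r+1)})$. The lower bound is unconditional and allows arbitrary smooth token-wise maps and up to $n$ heads. With a super-expressive activation, the optimal total number of weights is $\Theta(n^r)$. The construction glues local Taylor approximations by Reed–Solomon erasure decoding, which one attention head can perform in a bounded number of layers.

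## 1 Introduction

A transformer stores $m$ numbers at each of $n$ positions and updates them through $L$ rounds of attention. The same width $m$ and depth $L$ are used over a large range of sequence lengths. A basic question is whether this restricts the maps that the model can approximate.

For errors measured in $L^p$ with $p<\infty$, a narrow model with one attention layer is already universal [9]. Such results quantize the input and discard a small set on which quantization fails. Uniform approximation allows no exceptional set. The known uniform theorems let either the width grow with $n$ [1] or the depth grow with the accuracy [7]. To our knowledge, it has remained open whether both can be bounded for sequence-to-sequence maps.

Derivatives raise a second question. When a transformer replaces a simulator, its Jacobian is used for sensitivity analysis, control and inverse problems, and accurate values do not guarantee an accurate Jacobian. Width proportional to $n$ suffices for all derivatives, because each position can then hold the whole input. It was not known how much of this width is needed, or whether depth can replace it.

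We answer both questions. For tokens of fixed dimension, approximation of $r$ derivatives requires, and is achieved by,

$$
L\asymp 1+\frac{n^r}{m^{r+1}}
$$

layers. Values can thus be approximated at bounded width and depth, whereas Jacobians require $Lm^2\gtrsim n$.

### 1.1 Comparison with existing universality theorems

Table 1 compares the guarantees for tokens of fixed dimension. Width always means embedding dimension. The size of the feedforward sublayers is not compared.

**Table 1.** Universality of transformers for sequence-to-sequence maps.

| Reference | Norm | Width | Attention layers |
|---|---|---|---|
| Yun et al. [24] | $L^p$, $p<\infty$ | $O(1)$ | grows with accuracy |
| Kajitsuka–Sato [9] | $L^p$, $p<\infty$ | $O(1)$ | $1$ |
| Alberti et al. [1] | uniform | grows with $n$ | $O(1)$ |
| Furuya–de Hoop–Peyré [7] | uniform | $O(1)$ | grows with accuracy |
| Theorem 2.1 | uniform | $O(1)$ | $O(1)$ |
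| Corollary 2.4 | $W^{r,\infty}$ | $m$ | $\Theta(1+n^r/m^{r+1})$ |

*Note.* The earlier works also treat permutation-equivariant models without positional encodings. Our upper bounds use positional encodings and assume no symmetry of the target.

### 1.2 Contribution and related work

Besides the results in Table 1, approximation rates for equivariant transformers were obtained in [18], and feedforward approximation theorems, including some with derivatives, were transferred to transformers in [3]. For sum-pooling architectures, the latent dimension must grow with the number of tokens [19, 20].

Lower bounds for multilayer attention are known for a model without softmax [11], for finite-precision decoders [4], and conditionally on conjectures about parallel computation [16]. Counting arguments limit the languages recognized by real-valued transformers of fixed size [5]. These results do not cover an encoder with exact arithmetic and unrestricted token-wise maps. By Theorem 2.1, no lower bound growing with $n$ holds in that model for function values.

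Our first contribution is this uniform theorem. Its main difficulty is the number of outputs. Gluing by a partition of unity uses order $n$ shifted grids for each output, hence order $n^2$ table lookups, while a transformer of bounded width and depth has only $O(n)$ registers. We apply an error-correcting code to the output vector and let each grid approximate a single code symbol. The second contribution extends this construction to derivatives at every width. The third is a matching lower bound.

Several ingredients come from earlier work. Shifted grids with scalar cell addresses go back to Kolmogorov [10] and underlie fixed-size networks [17, 22]. Li, Yang and Zhang [12] obtained Sobolev estimates for such networks by reading Taylor coefficients from the address and applying Leibniz's rule to the gluing weights. We use that local step.

The code is that of Reed and Solomon [15], and using it to tolerate failed computations is the principle of coded computing [23]. The Vandermonde factorizations below are classical [13]. Constant-depth conversion of power sums to coefficients appears in [2], and routing by attention in [16]. Counting Taylor coefficients to rule out superpositions goes back to Hilbert's thirteenth problem [8].

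### 1.3 Organization of the paper

Section 2 states the results. Section 3 defines the model and outlines the argument. Section 4 builds the required operations from one attention head. Sections 5–7 contain the proofs, and Section 8 lists remaining questions.

## 2 Main results

The input consists of $n$ tokens in $[0,1]^d$. We write $D=dn$ and $\Omega=[0,1]^D$, and consider targets $F:\Omega\to\mathbb R^D$.

A *standard transformer* has softmax attention, residual connections, positional encodings and feedforward sublayers with one hidden layer of arbitrary size. Its activation is a fixed smooth nonpolynomial function, such as GELU. A *general transformer* may use arbitrary $C^r$ maps as feedforward sublayers. Section 3.2 gives the formulas.

A class of models is *$C^r$-universal* if it approximates every $F\in C^r(\Omega;\mathbb R^D)$ arbitrarily well in $W^{r,\infty}(\Omega)$. Below, $C_0$ is an absolute constant, and $c_r,C_r>0$ depend only on $r$.

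### 2.1 Uniform approximation at fixed width and depth

**Theorem 2.1.** *For every $n,d\ge1$, every continuous $F:\Omega\to\mathbb R^D$ and every $\varepsilon>0$, there is a standard transformer $\Phi$ with one head, width $O(d)$ and depth $O(d^2)$ such that*

$$
\|\Phi-F\|_{L^\infty(\Omega)}<\varepsilon .
$$

*The implied constants are absolute.*

The proof is in Section 5. The order of the width is optimal, since an input embedding of width less than $d$ identifies distinct tokens.

### 2.2 Sobolev approximation at a prescribed width

Derivatives can be controlled at essentially every width, provided the depth compensates.

**Theorem 2.2 (Upper bound).** *Let $r\ge0$ be an integer and let $m\ge C_0d(r+1)$. Standard one-head transformers of width $m$ and depth at most*

$$
C_r\left(d^2+\frac{d^{r+1}n^r}{m^{r+1}}\right)
$$

*are $C^r$-universal.*

This is also proved in Section 5. The positional encoding occupies one channel, which contains the token index. All query–key matrices have rank at most two.

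### 2.3 A matching lower bound

**Theorem 2.3 (Lower bound).** *Let $r,L\ge1$ and $m\ge d$, and suppose that*

$$
5Lm\binom{m+r}{r}<d\binom{dn+r}{r}. \tag{2.1}
$$

*Then there is an open set of full measure in the space of polynomial maps $F:\mathbb R^D\to\mathbb R^D$ of degree at most $r$ on which*

$$
\inf_\Phi\|\Phi-F\|_{W^{r,1}(\Omega)}>0 .
$$

*The infimum is over all general transformers of width $m$ and depth $L$ with at most $n$ heads per layer.*

The obstruction therefore persists when derivative errors are measured on average. Section 6 proves this theorem and the following consequence.

**Corollary 2.4 (Optimal trade-off).** *Fix $d$ and $r$, let $m\ge C_0d(r+1)$, and allow any number of heads between $1$ and $n$. The least depth $L\ge1$ at which standard transformers of width $m$ are $C^r$-universal is*

$$
\Theta_{d,r}\left(1+\frac{n^r}{m^{r+1}}\right).
$$

*At every sufficiently large constant depth, the least universal width is $\Theta(n^{r/(r+1)})$.*

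For example, every linear map is a uniform limit of transformers of bounded width and depth. For almost every linear map, however, the Jacobians cannot converge as well unless $5Lm(m+1)\ge d^2n$.

### 2.4 The total number of weights

So far, the hidden size of the feedforward sublayers may grow with the accuracy. A super-expressive activation removes this dependence. In the next theorem, each feedforward sublayer may have several hidden layers. We count all weights and biases except the positional encoding, which is fixed in the upper bound.

**Theorem 2.5.** *There is a $C^\infty$ activation such that, for all $n,d,r$, a single transformer architecture with $O_{d,r}(n^r)$ weights is $C^r$-universal. Conversely, for $r\ge1$, every $C^r$-universal architecture with a $C^r$ activation and any number of heads has at least*

$$
\frac{d}{r+3}\binom{dn+r}{r}
$$

*weights.*

The proof is in Section 7. For $r=0$, one architecture with finitely many weights is uniformly universal at every sequence length.

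*Remark.* These results concern exact real arithmetic. The values of the weights depend on $n$, the target and the accuracy, and we do not bound their magnitude.

## 3 Preliminaries and proof roadmap

### 3.1 Basic notation

We write $[k]=\{1,\dots,k\}$ and use standard multi-index notation. The scalar inputs are $x_1,\dots,x_D$. Token $i$ is the block $x^{(i)}\in[0,1]^d$ of consecutive coordinates. Throughout, $N=2D$, and smooth means $C^\infty$.

### 3.2 Transformers

A transformer of width $m$ begins with states

$$
z_i=Ex^{(i)}+p_i\in\mathbb R^m,\qquad i\in[n],
$$

where $E\in\mathbb R^{m\times d}$ and $p_i$ is the positional encoding. A layer with $H$ heads applies

$$
z_j'=z_j+\sum_{h=1}^H
\frac{\sum_{i=1}^n e^{z_j^\top Q_hz_i}V_hz_i}
{\sum_{i=1}^n e^{z_j^\top Q_hz_i}},
\qquad
z_j''=z_j'+f(z_j'). \tag{3.1}
$$

Each layer has its own matrices $Q_h,V_h\in\mathbb R^{m\times m}$ and map $f$. After $L$ layers, a matrix $O\in\mathbb R^{d\times m}$ is applied to every token.

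In a standard transformer, $f(z)=W_2\sigma(W_1z+b_1)+b_2$ for a fixed smooth nonpolynomial $\sigma$. In a general transformer, $f$ is any $C^r$ map and may also depend on $j$.

### 3.3 Sobolev norms and quoted results

We use the norms

$$
\|F\|_{W^{r,\infty}}=\max_{j,\,|\alpha|\le r}\|\partial^\alpha F_j\|_{L^\infty},
\qquad
\|F\|_{W^{r,1}}=\sum_{j,\,|\alpha|\le r}\|\partial^\alpha F_j\|_{L^1}.
$$

On $C^r(\Omega)$ the first is the usual $C^r$ norm, in which polynomials are dense. We need three further results.

**(A)** If $\sigma$ is smooth and nonpolynomial, networks with one hidden layer approximate every smooth function, with its derivatives up to any fixed order, uniformly on compact sets [14, Theorem 4.1].

**(B)** The real field with exponentiation is o-minimal [21]. If $\Theta:\mathbb R^P\to\mathbb R^J$ is definable in this structure, the closure of its image has dimension at most $P$ [6, Chapter 4]. When $P<J$, this closure has Lebesgue measure zero. Maps built from arithmetic operations and exponentials are definable.

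**(C)** There is a smooth activation, $\mathtt{DUAF}_\infty$, with the following property. Networks whose width and depth depend only on $m$ and $r$ approximate every function in $W^{r+1,\infty}((a,b)^m)$ arbitrarily well in $W^{r,\infty}((a,b)^m)$ [12, Corollary 2.3].

Result (C) is used only for Theorem 2.5.

### 3.4 Proof ideas and roadmap

Take $N=2D$ shifted grids whose cells are separated by thin walls. Each input coordinate lies in a wall of at most one grid, so at most $D$ grids are unusable at any input. Every other grid identifies a nearby cell by one integer.

Encode the $D$ outputs as $N$ values of a polynomial of degree less than $D$. Grid $c$ approximates only the $c$-th value. The unusable grids are erasures, and the code can correct all of them. We choose decoding weights that vary smoothly as the input crosses a wall, so decoding also controls derivatives.

| Step | Operation | Layers | Reference |
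|---|---|---|---|
| Address | Find the cell in every grid | $O(d^2)$ | Lemma 5.2 |
| Evaluate | Compute one Taylor polynomial per grid | $O_r(1+d^{r+1}n^r/m^{r+1})$ | Lemma 5.3 |
| Locate | Form a polynomial vanishing at the erasures | $O(d^2)$ | Lemma 4.5 |
| Decode | Interpolate and divide | $O(d^2)$ | Lemma 4.4 |

For the lower bound, the derivatives of a target at one point have order $n^{r+1}$ degrees of freedom. A layer contributes only order $nm^{r+1}$, however complicated its feedforward map is.

## 4 Algebraic and analytic properties of softmax attention

Fix $r\ge0$. We reserve the first channel of token $i$ for the number $i$ and never modify it. The other channels are called registers.

A *state* is a collection $U=(U_1,\dots,U_n)$ of smooth maps $U_i:\Omega\to\mathbb R^{m-1}$. It is *computable at depth $L$* if it is a $C^r(\Omega)$ limit of the registers of standard one-head transformers of width $m$ and depth $L$. The input, padded with zeros, is computable at depth zero.

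The first lemma lets us reason with exact operations.

**Lemma 4.1 (Closure rules).** *A state that is a $C^r$ limit of states computable at depth $L$ is computable at depth $L$. If $U$ is computable at depth $L$, the following are computable at depth $L+1$:*

1. *the result of applying a fixed attention sublayer that preserves the first channel;*
2. *the state $(f_i(U_i))_{i\in[n]}$, where each $f_i$ is smooth near $U_i(\Omega)$.*

*Proof.* The first assertion holds because a closure is closed. Composition with a fixed smooth map preserves $C^r$ convergence on $\Omega$, which gives (1) with zero feedforward map.

For (2), use cutoffs to choose a smooth $f:\mathbb R^m\to\mathbb R^{m-1}$ such that $f(i,u)=f_i(u)-u$ near each of the disjoint compact sets $\{i\}\times U_i(\Omega)$. By (A), shallow networks approximate $f$ in $C^r$ on a compact neighborhood of these sets. Use them as feedforward sublayers, with zero output in the first channel and zero attention. The chain rule gives the required convergence. ∎

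We call an operation of type (2) *local*. Each operation below retains the existing data and clears its scratch registers afterwards. Sending a parameter to a limit requires no extra layer.

The next lemma moves data along a pattern fixed in advance.

**Lemma 4.2 (Routing).** *Fix $\mu,\nu:[n]\to\mathbb Z$. If token $i$ holds $v_i\in\mathbb R^w$, every token $j$ can obtain*

$$
\sum_{i:\,\nu(i)=\mu(j)}v_i
$$

*using $O(1)$ layers and $O(w)$ additional registers.*

*Proof.* Locally prepare the query $\lambda(2\mu(j),-1)$ and the key $(\nu(i),\nu(i)^2)$. Their inner product is

$$
\lambda\mu(j)^2-\lambda(\mu(j)-\nu(i))^2 .
$$

The attention weights do not depend on $x$. As $\lambda\to\infty$, they converge to the uniform distribution on the minimizers of $|\mu(j)-\nu(i)|$. Multiply the resulting average locally by the known number of indices with $\nu(i)=\mu(j)$. This also handles an empty sum. ∎

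Routing lets us remove the softmax denominator, even when the keys depend on the input.

An *array* is a list of scalar functions of $x$, stored in fixed registers with at most $4d$ entries per token. Its length can thus be as large as $4D=2N$. We call an operation on a bounded number of arrays *cheap* if it uses $O(d)$ registers and $O(d^2)$ layers, with absolute constants. A bounded composition of cheap operations is cheap.

**Lemma 4.3 (Exponential sums).** *Let $(a_l)$, $(b_k)$ and $(v_k)$ be arrays, with $b_k$ and $v_k$ on the same token. Computing*

$$
\sum_k e^{a_lb_k}v_k
$$

*on the token holding $a_l$, for every $l$, is cheap.*

*Proof.* Suppose first that there is one entry of each array per token. Broadcast $b_1$ by Lemma 4.2. Apply attention with query $a_l$, key $b_k$ and value $(v_k,\mathbf 1_{k=1})$. Token $l$ receives

$$
\frac1{Z_l}\left(\sum_ke^{a_lb_k}v_k,\ e^{a_lb_1}\right),
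\qquad Z_l=\sum_ke^{a_lb_k}.
$$

The second component is positive. Dividing the first by the second and multiplying by $e^{a_lb_1}$ is therefore a local operation, and it gives the sum.

In general, pad the arrays with zeros. Repeat the procedure for each of the at most $16d^2$ pairs of source and destination slots, and accumulate the results. ∎

Exponential sums include several linear maps that mix all positions.

**Lemma 4.4 (Structured linear maps).** *The following operations are cheap, for any fixed placement of the input and output arrays:*

1. *multiplication by $(t_l^{e_k})_{l,k}$ or its transpose, for fixed $t_l>0$ and $e_k\in\mathbb R$;*
2. *multiplication by a fixed Toeplitz or Hankel matrix of order $M\le N$;*
3. *recovery of the coefficients of a polynomial of degree less than $M\le N$ from its values at $M$ fixed distinct positive nodes.*

*Proof.* Part (1) is Lemma 4.3, since $t_l^{e_k}=\exp(e_k\log t_l)$. It includes polynomial evaluation at positive nodes.

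For (2), the entries are $\tau_{l-k}$ or $\tau_{l+k}$, where the subscript ranges over $2M-1$ consecutive integers. By invertibility of a Vandermonde matrix, there are constants $\gamma_u$ with

$$
\tau_s=\sum_{u=1}^{2M-1}\gamma_uu^s
$$

throughout this range. Thus $\tau_{l\pm k}=\sum_u u^l\gamma_uu^{\pm k}$. The matrix is a product of two matrices from (1) and a diagonal matrix, which acts locally.

For (3), let the nodes be $t_l$ and the values $v_l$. Put $\Pi(t)=\prod_l(t-t_l)=\sum_k\pi_kt^k$, with $\pi_k=0$ for $k>M$. Since $\Pi(t_l)=0$,

$$
\frac{\Pi(t)}{t-t_l}=\sum_{k,s=0}^{M-1}\pi_{k+s+1}t^kt_l^s .
$$

By Lagrange's formula, the coefficient of $t^k$ in the interpolant is

$$
\sum_{s=0}^{M-1}\pi_{k+s+1}\sum_{l=1}^M t_l^s\frac{v_l}{\Pi'(t_l)} .
$$

This is a local scaling, followed by (1) and then (2). ∎

The last operation is nonlinear. It will record which grids are unusable.

**Lemma 4.5 (A polynomial with prescribed roots).** *Let $(\rho_k)_{k\in[D]}$ be an array of positive functions of $x$. Computing the values of*

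$$
\Lambda(t)=\prod_{k=1}^D(t-\rho_k)
$$

*at $t=1,\dots,3D$ is cheap.*

*Proof.* Lemma 4.3 gives the power sums $P_l=\sum_k e^{l\log\rho_k}$ for $l\in[D]$. Define

$$
R(t)=\prod_{k=1}^D(1-\rho_kt),
\qquad
G(t)=\exp\left(-\sum_{l=1}^D\frac{P_l}{l}t^l\right).
$$

Near zero, $\log R(t)-\log G(t)=O(t^{D+1})$. Hence $R$ is the Taylor polynomial of $G$ of degree $D$ at zero.

For $\delta>0$, compute $G(\delta),\dots,G((D+1)\delta)$ by Lemma 4.4(1) and local operations. Since $D+1\le N$, Lemma 4.4(3) gives the coefficients of their interpolant. In Newton form, it is

$$
G_\delta(t)=\sum_{l=0}^D G[\delta,\dots,(l+1)\delta]\prod_{s=1}^l(t-s\delta).
$$

By the Hermite–Genocchi formula, the $l$-th divided difference is a weighted average of $\partial_t^lG/l!$ over $[\delta,(l+1)\delta]$, with weights independent of $x$. The function $G$ is jointly smooth in $(x,t)$. As $\delta\to0$, the coefficients of $G_\delta$ therefore converge in $C^r(\Omega)$ to those of $R$.

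By Lemma 4.1, computing the coefficients of $R$ is cheap. Finally, use $\Lambda(t)=t^DR(1/t)$ and Lemma 4.4(1). ∎

## 5 Proof of Theorem 2.1 and Theorem 2.2

By density, we may assume that $F$ is polynomial. We first construct smooth maps $F^K$ converging to $F$ in $C^r$. We then show that they are all computable at the stated width and depth.

### 5.1 Local approximation and erasure decoding

**The code.** For $x\in\mathbb R^D$, let $Y(x,\cdot)$ be the polynomial of degree less than $D$ with

$$
Y(x,N+j)=F_j(x),\qquad j\in[D].
$$

The code symbols are $Y_c(x)=Y(x,c)$ for $c\in[N]$. Each is a fixed linear combination of the components of $F$.

**The grids.** Choose a smooth $\theta:\mathbb R\to[0,1]$ equal to zero on $(-\infty,-1/8]$ and to one on $[1/8,\infty)$. Define

$$
S_c(u)=\sum_{l=0}^\infty\theta(u-c-lN),\qquad c\in[N].
$$

Fix an integer $K\ge N$, and put $y=Kx$ and $B=K+1$. We call grid $c$ *usable at $x$* if

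$$
\operatorname{dist}(y_k,c+N\mathbb Z)\ge\tfrac14
\quad\text{for every }k\in[D].
$$

In that case, $S_c(y_k)$ counts the integers in $(0,y_k)$ congruent to $c$ modulo $N$. It is constant near $x$, belongs to $\{0,\dots,K\}$, and satisfies

$$
|NS_c(y_k)-y_k|\le N. \tag{5.1}
$$

The address in grid $c$ is the smooth function

$$
A_c(x)=\sum_{k=1}^DB^{k-1}S_c(y_k).
$$

**The local approximations.** For $a\in\{0,\dots,B^D-1\}$ with base-$B$ digits $a_1,\dots,a_D$, set $s(a)=(N/K)(a_1,\dots,a_D)$. Write the degree-$r$ Taylor polynomial of $Y_c$ at $s(a)$ as

$$
\sum_{|\alpha|\le r}\gamma_{c,\alpha}(a)x^\alpha .
$$

Extend each finite table $\gamma_{c,\alpha}$ to a polynomial on $\mathbb R$, and define

$$
\widehat Y_c(x)=\sum_{|\alpha|\le r}\gamma_{c,\alpha}(A_c(x))x^\alpha. \tag{5.2}
$$

If $c$ is usable at $x$, then $A_c$ is constant near $x$, and (5.1) gives $\|s(A_c(x))-x\|_\infty\le N/K\le1$. Taylor's theorem on $[-1,2]^D$ yields

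$$
|\partial^\beta(\widehat Y_c-Y_c)(x)|
\le CK^{|\beta|-r-1},\qquad |\beta|\le r. \tag{5.3}
$$

In this subsection, $C$ may depend on $F,D,r$, but not on $K$. We need no estimate for unusable grids.

**The decoder.** Choose a smooth $N$-periodic function $\rho:\mathbb R\to[1,N]$ equal to $c$ on $[c-1/4,c+1/4]$ for each $c\in[N]$. Put

$$
\Lambda_y(t)=\prod_{k=1}^D(t-\rho(y_k)).
$$

Then $\Lambda_y(c)=0$ whenever $c$ is unusable, while $\Lambda_y(N+j)\ge1$ for every $j\in[D]$.

Let $\ell_1,\dots,\ell_N$ be the Lagrange basis polynomials for the nodes $1,\dots,N$. Define

$$
w_{jc}(y)=\frac{\ell_c(N+j)\Lambda_y(c)}{\Lambda_y(N+j)},
\qquad
F_j^K(x)=\sum_{c=1}^Nw_{jc}(Kx)\widehat Y_c(x). \tag{5.4}
$$

**Proposition 5.1.** *We have $\|F^K-F\|_{W^{r,\infty}(\Omega)}\le C/K$.*

*Proof.* The polynomial $\Lambda_y(t)Y(x,t)$ has degree at most $2D-1=N-1$ in $t$. Interpolating it at $1,\dots,N$ and evaluating at $N+j$ gives the exact identity

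$$
F_j(x)=\sum_{c=1}^Nw_{jc}(Kx)Y_c(x).
$$

Therefore

$$
F_j^K(x)-F_j(x)=\sum_{c=1}^Nw_{jc}(Kx)\bigl(\widehat Y_c(x)-Y_c(x)\bigr). \tag{5.5}
$$

Each $w_{jc}$ is smooth, periodic and independent of $K$. Thus $|\partial^\beta[w_{jc}(Kx)]|\le CK^{|\beta|}$ for $|\beta|\le r$.

Fix $x\in\Omega$. Being unusable is an open condition, so the summand of an unusable grid vanishes in a neighborhood of $x$. For a usable grid, (5.3) and Leibniz's rule bound the $\alpha$-derivative of its summand by

$$
C\sum_{\beta\le\alpha}K^{|\alpha|-|\beta|}K^{|\beta|-r-1}
\le CK^{|\alpha|-r-1}.
$$

Summing over $c$ and using $|\alpha|\le r$ proves the claim. ∎

### 5.2 Computing all addresses

The addresses involve $ND$ staircase values, which cannot all be stored. However, each input coordinate contributes to at most two differences between consecutive addresses.

**Lemma 5.2.** *Computing $(A_c)_{c\in[N]}$ from the input is cheap.*

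*Proof.* Put $\psi(u)=\theta(u)-\theta(u-1)$, which is supported in $[-1/8,9/8]$. For a positive integer $s$, let $\bar s\in[N]$ be its residue modulo $N$. For $c<N$,

$$
\Delta_c:=A_c-A_{c+1}
=\sum_{k=1}^DB^{k-1}\sum_{\substack{s\in[K]\\ \bar s=c}}\psi(y_k-s). \tag{5.6}
$$

Terms with $s>K$ vanish because $y_k\le K$.

For $e\in\{0,1\}$, define

$$
v_e(u)=\sum_{\substack{s\in[K]\\ s\equiv e\ (\mathrm{mod}\ 2)}}\psi(u-s).
$$

The intervals $s+[-1/8,9/8]$ occurring in this sum are disjoint. Choose a smooth function $\kappa_e$ equal to $\bar s$ on each of them. The arrays $v_e(y_k)$ and $\kappa_e(y_k)$ have $2d$ entries per token and can be computed locally.

For $\lambda>0$, consider

$$
\Delta_c^\lambda=\sum_{k,e}B^{k-1}v_e(y_k)\exp\bigl(-\lambda(c-\kappa_e(y_k))^2\bigr).
$$

After expanding the square, this is Lemma 4.3 with queries $2\lambda c$ and keys $\kappa_e(y_k)$, preceded and followed by local scalings. By the choice of $\kappa_e$,

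$$
\Delta_c^\lambda=\sum_{k=1}^DB^{k-1}\sum_{s=1}^K\psi(y_k-s)\exp\bigl(-\lambda(c-\bar s)^2\bigr).
$$

The exponential factors here do not depend on $x$. Hence $\Delta_c^\lambda\to\Delta_c$ in $C^r$ as $\lambda\to\infty$, for every $c<N$.

Compute $\Delta_N:=A_N$ separately, by local operations and a global sum. Then $A_c=\sum_{c'\ge c}\Delta_{c'}$. This is multiplication by a Toeplitz matrix, so Lemma 4.4 finishes the proof. ∎

### 5.3 Evaluating the Taylor polynomials

Assign $2d$ grids to each token, and store their addresses there. The next step is the only one whose depth depends on $n$.

**Lemma 5.3.** *For every integer $b\ge1$, the array $(\widehat Y_c)$ can be computed from the input and the addresses using $O(d(r+1)b)$ registers and*

$$
O\left((r+1)\left\lceil\frac{\lceil n/b\rceil^{r+1}}{n}\right\rceil\right)
$$

*layers.*

*Proof.* Divide the tokens into $g=\lceil n/b\rceil$ groups of size at most $b$. Each token locally writes its inputs in its own slot of a vector in $\mathbb R^{db}$, with zeros elsewhere. The sum of these vectors over a group lists all inputs of that group. By Lemma 4.2, every token can thus fetch the inputs of one prescribed group in $O(1)$ layers. The same applies to a group's addresses.

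A monomial of degree at most $r$ involves at most $r$ groups. Assign it to exactly one tuple $(l_1,\dots,l_r)\in[g]^r$ whose groups contain its variables. For $r=0$, use the empty tuple. Let $\mathcal M(l_1,\dots,l_r)$ be the set of assigned exponents.

For each $(l_0,l_1,\dots,l_r)\in[g]^{r+1}$, define a task that computes

$$
\sum_{\alpha\in\mathcal M(l_1,\dots,l_r)}\gamma_{c,\alpha}(A_c)x^\alpha
$$

for all grids $c$ assigned to group $l_0$. It needs the addresses of group $l_0$ and the inputs of groups $l_1,\dots,l_r$. Once these have been fetched, the task is one local operation with output in $\mathbb R^{2db}$.

Run at most $n$ tasks per round, one per token. At the end of a round, use Lemma 4.2 to send every token in group $l$ the sum of the task outputs with $l_0=l$. Idle tokens contribute zero. Each token adds the entries for its own grids to $2d$ accumulators and clears the scratch registers.

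A round uses $r+2$ routing operations and $O(d(r+1)b)$ registers. After $\lceil g^{r+1}/n\rceil$ rounds, the accumulators equal (5.2). ∎

### 5.4 The global approximation

*Proof of Theorems 2.1 and 2.2.*

**Step 1: Local values.** Take

$$
b=\left\lfloor\frac{m}{C_0d(r+1)}\right\rfloor\ge\frac{m}{2C_0d(r+1)} .
$$

For a sufficiently large absolute $C_0$, width $m$ accommodates Lemma 5.3, the positional channel and all the cheap operations we use. Compute $(A_c)$ and $(\widehat Y_c)$ by Lemmas 5.2 and 5.3.

**Step 2: Decoding.** Compute $\rho(y_k)$ locally. Lemma 4.5 gives $\Lambda_y(c)$ on the token assigned to grid $c$, and $\Lambda_y(N+j)$ on the token responsible for output $j$. These occupy $3d$ registers per token.

Form the products $\Lambda_y(c)\widehat Y_c$. By Lemma 4.4, interpolate them at $1,\dots,N$ and evaluate the interpolant at $N+1,\dots,N+D$. Local division by $\Lambda_y(N+j)\ge1$ gives exactly $F_j^K$. Place these values in the channels selected by $O$.

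**Step 3: Depth and accuracy.** Since $\lceil n/b\rceil^{r+1}\le2^r((n/b)^{r+1}+1)$, the total depth is at most

$$
O(d^2)+O_r\left(1+\frac{n^r}{b^{r+1}}\right)
\le C_r\left(d^2+\frac{d^{r+1}n^r}{m^{r+1}}\right).
$$

This bound is independent of $F$ and $K$. Choose $K$ so that the error in Proposition 5.1 is less than $\varepsilon/2$. By computability, a standard transformer of the stated size is within $\varepsilon/2$ of $F^K$. This proves Theorem 2.2.

Theorem 2.1 is the case $r=0$ and $m=\lceil C_0d\rceil$. ∎

## 6 Proof of Theorem 2.3 and Corollary 2.4

For a $C^r$ map $F$, let $j^rF(x)$ be its *jet*, the list of all partial derivatives of order at most $r$ at $x$. It belongs to $\mathbb R^J$, where

$$
J=dn\binom{dn+r}{r}.
$$

A parameter count alone does not rule out approximation, because a smooth curve can be dense in a space of high dimension. Result (B) excludes this behavior for the jets of transformers.

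*Proof of Theorem 2.3.*

**Step 1: Parametrizing the jets.** For any general transformer $\Phi$ and input $x$, the following data determine $j^r\Phi(x)$:

- the initial states at $x$, comprising $nm$ numbers;
- the matrices $E,O$, comprising $2dm$ numbers;
- the attention matrices, comprising at most $2nm^2$ numbers per layer;
- the jet of each feedforward map at each of the $n$ points where it is evaluated.

The last item contains $M:=nm\binom{m+r}{r}$ numbers per layer. Since $r\ge1$ and $m\ge d$, we have $nm+2dm\le2M$ and $2nm^2\le2M$. The total number $P$ of data thus satisfies

$$
P\le2M+3LM\le5LM<J, \tag{6.1}
$$

where the last inequality is (2.1).

**Step 2: The closure of the attainable jets.** Propagate jets through (3.1). After attention, the new jet is a rational function of the old jet, the attention matrices and the exponentials of the scores. Its denominators are positive. After a feedforward sublayer, the chain rule expresses the new jet as a polynomial in the old jet and the jets of the feedforward map.

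Treating all the data as free variables gives a map $\Theta:\mathbb R^P\to\mathbb R^J$ built from arithmetic operations and exponentials. This map is the same for every $x$. By (B) and (6.1), the closed set

$$
\mathcal J=\overline{\Theta(\mathbb R^P)}
$$

has measure zero. It contains $j^r\Phi(x)$ for every admissible $\Phi$ and every $x$.

**Step 3: The Sobolev error.** Let $x_0$ be the center of $\Omega$. On polynomial maps of degree at most $r$, the map $F\mapsto j^rF(x_0)$ is a linear isomorphism onto $\mathbb R^J$. The condition $j^rF(x_0)\notin\mathcal J$ therefore defines an open set of full measure.

For such an $F$, continuity gives $\delta>0$ and a ball $U\subset\Omega$ on which the $\ell^1$ distance from $j^rF(x)$ to $\mathcal J$ is at least $\delta$. Every admissible $\Phi$ satisfies

$$
\|\Phi-F\|_{W^{r,1}(\Omega)}
\ge\int_U\|j^r\Phi(x)-j^rF(x)\|_1\,dx
\ge\delta|U|>0. \qquad\blacksquare
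$$

*Proof of Corollary 2.4.* The upper bound is Theorem 2.2, with any extra heads set to zero. For $r=0$, the lower bound follows from $L\ge1$.

For $r\ge1$, universality requires $m\ge d$, and Theorem 2.3 then gives

$$
L\ge\frac d{5m}\prod_{k=1}^r\frac{dn+k}{m+k}
\ge\frac{d^{r+1}n^r}{5m(m+r)^r}
\ge c_r\frac{d^{r+1}n^r}{m^{r+1}} .
$$

Together with $L\ge1$, this proves the depth estimate. Solving the two bounds for $m$ proves the statement about constant depth. ∎

## 7 Proof of Theorem 2.5

The activation entered Sections 4 and 5 only through Lemma 4.1(2), where a smooth map on a compact subset of $\mathbb R^m$ was approximated in $C^r$. Apply (C) to each component of that map, on a larger cube, in place of (A). Every feedforward sublayer then has a fixed architecture depending only on $m$ and $r$.

Take $m=\lceil C_0d(r+1)\rceil$. The construction has $O_{d,r}(n^r)$ layers. Each has $O_{d,r}(1)$ weights, since weights are shared across tokens. This proves the upper bound.

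For the converse, suppose that an architecture has $W$ weights. Its width and its total number of hidden neurons are both at most $W$. Its jet at an input is determined by the weights, the $nm$ initial states, and the derivatives of orders $0,\dots,r$ of the activation at every neuron and token. The number of these data is at most

$$
W+nW+(r+1)nW\le(r+3)nW .
$$

As in Section 6, the jet is obtained from these data by arithmetic operations and exponentials. Steps 2 and 3 of that section rule out universality whenever

$$
(r+3)nW<dn\binom{dn+r}{r}.
$$

This gives the stated bound. ∎

## 8 Conclusion

For tokens of fixed dimension, a transformer of bounded width and depth approximates every continuous sequence-to-sequence map uniformly, at every sequence length. Controlling $r$ derivatives requires $Lm^{r+1}\gtrsim n^r$, and one softmax head attains this bound at every width above a constant.

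Several questions remain. We do not know whether the additive $d^2$ term in the depth can be removed, or what the optimal trade-off is for scalar outputs or for models without positional encodings. It would also be useful to know how the trade-off changes when weights and precision are bounded.
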